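# Robbins-Monro variance reduction: Berry-Esseen bound and Edgeworth expansion for the gains α/(β+n)

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Arouna's adaptive Monte Carlo method learns a Gaussian importance sampling drift with a truncated Robbins-Monro (RM) algorithm and uses the same draws to estimate the price. We find the rate in its central limit theorem. We assume a payoff moment of order greater than 4, a nonzero optimal variance, gains $\alpha/(\beta+n)$, and a mild condition on the truncation radii which Arouna's radii satisfy. For every $\alpha>0$, the studentized error obeys a Berry-Esseen bound of order $N^{-1/2}$. Under a non-lattice condition, it has the same one-term Edgeworth expansion as if the optimal drift were known. For the error divided by the true optimal standard deviation there is a threshold instead. The distance to the normal law is $O(N^{-1/2})$ if $\alpha\lambda>1/4$ and $N^{-2\alpha\lambda+o(1)}$ if $\alpha\lambda<1/4$, where $\lambda$ is the least eigenvalue of the Hessian of the variance at the optimal drift.

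## 1 Introduction

A change of drift is a standard way to speed up the Monte Carlo pricing of options. Arouna [1] proposed to learn the best drift with an RM algorithm, stabilized by the random truncations of Chen, Guo and Gao [5], and to use each iterate at once in the Monte Carlo average. His main results [1, Theorems 4 and 5] concern payoffs with a moment of order greater than 4. They state that the error is asymptotically normal with the optimal variance $\sigma^2$, and that $\sigma$ can be replaced by the empirical standard deviation.

Lapeyre and Lelong [14] relaxed the assumptions, and Lemaire and Pagès [15] removed the truncations under a growth condition. Jourdain and Lelong [13] and Delyon and Portier [6] proved central limit theorems for parameters found by empirical minimization. Ryu and Boyd [18] bounded the variance of a related stochastic gradient scheme. We know of no rate of convergence for the law of the price estimator in this literature, although this rate governs the accuracy of confidence intervals. Berry-Esseen bounds for stochastic approximation, such as [4], concern the iterates and their averages.

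The accumulated error is a martingale, but general martingale bounds do not reach the rate $N^{-1/2}$. With $2l$ moments, the bound of Fan and Shao [8] for self-normalized martingales is at best $N^{-(l-1)/(2l+1)}$, which is $N^{-1/5}$ for four moments. Even with bounded increments and a constant bracket, a logarithm can be lost [3]. Mykland's expansions [16] hold for smooth test functions. There is a further obstacle here: for small gains, the conditional variances converge at an arbitrarily slow polynomial rate.

We work with Arouna's algorithm unchanged, his moment assumption and his gains $\alpha/(\beta+n)$. The precise hypotheses are (H1) and (H2) below. We show that, for every $\alpha>0$, the studentized error satisfies the bound that Bentkus and Götze [2] proved for independent samples, with a constant depending on the problem. In the non-lattice case it also has the expansion known for independent samples (see Hall [9]). We then determine the exact exponent lost without studentization. The main idea is that the bracket, although it may be far from its limit, can be predicted accurately from an early time, and a studentized statistic is insensitive to a scale known in advance.

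Section 2 fixes the setting. Section 3 describes the algorithm and proves the prediction estimates. Section 4 contains the main theorems and their proofs, and Section 5 gives applications and examples. A lower bound on the speed of the algorithm is proved in the appendix.

## 2 Mathematical Context

### 2.1 Financial background

Once a diffusion model has been discretized, the discounted payoff of an option is a measurable function $G$ of a vector $Z\sim\mathcal N(0,I_m)$. The price is $V=\mathbb E\,G(Z)$. We require no regularity of $G$, and assume throughout:

**(H1)** $\mathbb E|G(Z)|^p<\infty$ for some $p>4$, and $G$ is not almost everywhere equal to a function $z\mapsto ce^{b\cdot z}$ with $c\in\mathbb R$, $b\in\mathbb R^m$.

The second condition only excludes the payoffs whose optimal variance is zero. We fix $p'\in(4,p)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_l$ for the $L^l$ norm, and $\Phi,\varphi$ for the standard normal distribution function and density. The positive constants $c,C$ may change from line to line, and may depend on $G$ and on the parameters of the algorithm. The notation $a_n\prec b_n$ means that $|a_n|\le C_\varepsilon n^\varepsilon b_n$ for every $\varepsilon>0$.

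### 2.2 Importance sampling

For a drift $x\in\mathbb R^m$, set

$$g(x,z)=G(z+x)e^{-x\cdot z-|x|^2/2},\qquad H(x)=\mathbb E\,g(x,Z)^2. \tag{1}$$

Let $\varphi_m$ be the density of $Z$ and $w_x(z)=G(z)e^{-x\cdot z+|x|^2/2}$. A translation gives

$$\mathbb E f\big(g(x,Z),Z\big)=\int f\big(w_x(z),z-x\big)\varphi_m(z-x)\,dz. \tag{2}$$

In particular $\mathbb E\,g(x,Z)=V$ and $H(x)=\mathbb E[G(Z)^2e^{-x\cdot Z+|x|^2/2}]$. Parts (a) and (b) below are standard [1, 14].

**Proposition 2.1.**

(a) *$\mathbb E[(1+|Z|)^{p'}|g(x,Z)|^{p'}]\le Ce^{C|x|^2}$.*

(b) *$H$ is smooth, and each of its derivatives is bounded by some $Ce^{C|x|^2}$. It has a unique minimizer $\mu^*$, and $\operatorname{Hess}H\ge\lambda_0I_m$ with $\lambda_0=H(\mu^*)$. Moreover $\sigma^2=H(\mu^*)-V^2>0$.*

(c) *Put $\Delta(x)=(g(x,Z)-V)/\sigma$. Let $f:\mathbb R\to\mathbb C$ be $C^1$, with $f(0)=0$ and $|f'(d)|\le1+|d|^3$. Then $x\mapsto\mathbb Ef(\Delta(x))$ is Lipschitz on $\{|x-\mu^*|\le1\}$, with a constant independent of $f$.*

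**Proof.** Part (a) follows from (2) and Hölder's inequality. The same inequality justifies differentiating $H$ under the expectation and bounds its derivatives. We get

$$\operatorname{Hess}H(x)=\mathbb E\big[(I_m+(x-Z)(x-Z)^T)G(Z)^2e^{-x\cdot Z+|x|^2/2}\big]\ge H(x)I_m .$$

Since $H\ge(\mathbb E|G(Z)|)^2>0$, the function $H$ is strongly convex. If $\sigma=0$, then $w_{\mu^*}=V$ almost everywhere, contrary to (H1).

For (c), write $d=(w_x(z)-V)/\sigma$. The gradient in $x$ of $f(d)\varphi_m(z-x)$ is

$$(z-x)\big(f(d)-\sigma^{-1}w_x(z)f'(d)\big)\varphi_m(z-x).$$

Its norm in $L^1(dz)$ is at most $C\,\mathbb E[|Z|(1+g(x,Z)^4)]$, which is locally bounded by (a). It remains to integrate along a segment. □

We denote by $\mathbb B(r)$ the closed ball with centre $\mu^*$ and radius $r$, and by $\lambda$ the least eigenvalue of $\operatorname{Hess}H(\mu^*)$. We set

$$h=\nabla H,\qquad v(x)=\mathbb E\Delta(x)^2,\qquad\kappa(x)=\mathbb E\Delta(x)^3,\qquad\kappa=\kappa(\mu^*).$$

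Part (b) gives

$$c|x-\mu^*|^2\le v(x)-1\le Ce^{C|x|^2}|x-\mu^*|^2,\qquad|\nabla v(x)|\le Ce^{C|x|^2}|x-\mu^*|. \tag{3}$$

## 3 Robbins-Monro algorithms

### 3.1 Truncation method

Let $(Z_n)_{n\ge1}$ be independent copies of $Z$, generating the filtration $(\mathcal F_n)$. The algorithm of [1] uses

$$Y_{n+1}=(X_n-Z_{n+1})\,G(Z_{n+1})^2e^{-X_n\cdot Z_{n+1}+|X_n|^2/2}. \tag{4}$$

It starts from a deterministic $X_0$ and $\nu_0=0$, and sets

$$(X_{n+1},\nu_{n+1})=\begin{cases}(X_n-\gamma_{n+1}Y_{n+1},\ \nu_n)&\text{if }|X_n-\gamma_{n+1}Y_{n+1}|\le U_{\nu_n},\\(x_n^*,\ \nu_n+1)&\text{otherwise.}\end{cases} \tag{5}$$

Thus $\nu_n$ counts the truncations. The restart point $x_n^*$ is one of two fixed points $x^1,x^2$, according to the parity of $\nu_n$. We assume from now on:

**(H2)** $\gamma_n=\alpha/(\beta+n)$ with $\alpha,\beta>0$. The radii $U_n$ increase to infinity, $U_n=O(\sqrt n)$, $U_0\ge\max(|x^1|,|x^2|)$, and no $U_n$ equals $|\mu^*|$.

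*Remark 3.1.* The choices of [1, Remarks 3.1 and 3.3] satisfy (H2). There $U_n=U_0+\sqrt{(\log n)/10}$, and condition (22) of [1] forces $U_0>\max(|\mu^*|,|x^1|,|x^2|)$.

By Hölder's inequality,

$$\mathbb E[Y_{n+1}\mid\mathcal F_n]=h(X_n),\qquad\mathbb E[|Y_{n+1}|^{p'/2}\mid\mathcal F_n]\le Ce^{C|X_n|^2}. \tag{6}$$

We write $D_n=X_n-\mu^*$, $\xi_{n+1}=h(X_n)-Y_{n+1}$, $R=\sup_n|X_n|$ and $\nu_\infty=\lim\nu_n$.

*Remark 3.2.* The variant $Y_{n+1}=-Z_{n+1}g(X_n,Z_{n+1})^2$ of [14] needs only one evaluation of $G$ per step. It also satisfies (6), and all our results and proofs apply to it.

### 3.2 Predicting the algorithm

We first compare the algorithm with its noiseless version, as is usual in stochastic approximation [7].

**Lemma 1.** *For each $r>0$ there are $k_0$ and $C$ with the following property. Let $k\ge k_0$, let $\tau\ge k$ be a stopping time and let $0<\eta\le1$. Put $x_\tau=X_\tau$ and $x_{n+1}=x_n-\gamma_{n+1}h(x_n)$ for $n\ge\tau$. On the event*

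$$\{\tau<\infty,\ |D_\tau|\le r,\ |\mu^*|+r+\eta\le U_{\nu_\tau}\},$$

*the sequence $|x_n-\mu^*|$ is nonincreasing and at most $C(\tau/n)^{\alpha\lambda}|D_\tau|$, and*

$$\mathbb P\Big(\nu_\infty>\nu_\tau\ \text{ or }\ \sup_{n\ge\tau}|X_n-x_n|>\eta\ \Big|\ \mathcal F_\tau\Big)\le\frac C{k\eta^2}.$$

**Proof.** Choose $k_0$ so that $\gamma_{k_0}\operatorname{Hess}H\le I_m$ on $\mathbb B(r+1)$. For $n\ge k_0$, the map $x\mapsto x-\gamma_nh(x)$ fixes $\mu^*$ and is $(1-\gamma_n\lambda_0)$-Lipschitz on this ball. Hence $|x_n-\mu^*|$ is nonincreasing and at most $C(\tau/n)^{\alpha\lambda_0}$. In particular $\sum_n\gamma_{n+1}|x_n-\mu^*|\le C$.

The Hessian is Lipschitz on the ball, so step $n+1$ in fact multiplies the distance to $\mu^*$ by at most $1-\gamma_{n+1}\lambda+C\gamma_{n+1}|x_n-\mu^*|$. This gives the exponent $\alpha\lambda$.

Let $X'$ be the recursion without truncations, started from $X_\tau$. Put $e_n=X'_n-x_n$, and let $\tau'$ be the first $n\ge\tau$ with $|e_n|>\eta$. On $\{\tau\le n<\tau'\}$ we have $X'_n\in\mathbb B(r+1)$, so

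$$\mathbb E[|e_{n+1}|^2\mid\mathcal F_n]\le|e_n|^2+C\gamma_{n+1}^2.$$

Stopping at $\tau'$ gives $\eta^2\,\mathbb P(\tau'<\infty\mid\mathcal F_\tau)\le C/k$. If $\tau'=\infty$, then $|X'_n|\le U_{\nu_\tau}$ for all $n\ge\tau$. In that case no further truncation occurs and $X=X'$. □

**Lemma 2.**

(a) *$\mathbb Ee^{c\nu_\infty}$ and $\mathbb Ee^{cR^2}$ are finite for every $c>0$.*

(b) *For each $k\ge1$ there is an $\mathcal F_k$-measurable sequence $(x_{k,n})_{n\ge k}$ such that*

$$|x_{k,n}-\mu^*|\le C(k/n)^{\alpha\lambda}(|D_k|\wedge1),\qquad\Big\|\sup_{n\ge k}|X_n-x_{k,n}|\Big\|_2\prec k^{-1/2}.$$

(c) *$\mathbb E[|X_{n+1}-X_n|\wedge1]\prec1/n$.*

(d) *$\|D_n\|_2\prec n^{-\min(\alpha\lambda,1/2)}$.*

**Proof.** (a) Let $r_0=1+\max_i|x^i-\mu^*|$. The $j$-th truncation occurs at a time at least $j$ and sends the algorithm into $\mathbb B(r_0)$. For large $j$, Lemma 1 with $\eta=1$ gives

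$$\mathbb P(\nu_\infty>j)\le(C/j)\,\mathbb P(\nu_\infty\ge j).$$

So $\nu_\infty$ has all exponential moments. By (H2), $R^2\le C(1+\nu_\infty)$.

(b) Choose $r\in(0,1/3]$ with $\big|U_j-|\mu^*|\big|\ge3r$ for all $j$. For $n\ge1$ we have $|X_n|\le U_{\nu_n}$. Therefore $|D_n|\le2r$ implies $U_{\nu_n}\ge|\mu^*|+3r$. We claim that

$$\mathbb P(|D_n|>2r)\prec1/n. \tag{7}$$

Fix $\varepsilon\in(0,1)$ and put $k=\lceil n^{1-\varepsilon}\rceil$. Let $\tau$ be the first $j\ge k$ with $|D_j|\le r$. Strong convexity gives

$$|D_{j+1}|^2\le|D_j|^2-2\lambda_0\gamma_{j+1}|D_j|^2+2\gamma_{j+1}D_j\cdot\xi_{j+1}+\gamma_{j+1}^2|Y_{j+1}|^2+r_0^2(\nu_{j+1}-\nu_j).$$

Summing, we find that on $\{\tau>n\}$, for large $n$,

$$c\varepsilon\log n\le|D_k|^2+r_0^2\nu_\infty+2\sum_{j=k}^{n-1}\gamma_{j+1}D_j\cdot\xi_{j+1}+\sum_{j=k}^{n-1}\gamma_{j+1}^2|Y_{j+1}|^2.$$

By (a) and (6), the first sum has second moment $O(1/k)$ and the second has mean $O(1/k)$. Each thus exceeds 1 with probability $O(1/k)$. The variable $|D_k|^2+r_0^2\nu_\infty$ has all exponential moments, uniformly in $k$. It follows that $\mathbb P(\tau>n)=O(1/k)$. Lemma 1 with $\eta=r$ gives $\mathbb P(\tau\le n,\ |D_n|>2r)=O(1/k)$, which proves (7).

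Now let $k_0$ be given by Lemma 1 for the radius $2r$. If $k\ge k_0$ and $|D_k|\le2r$, let $(x_{k,n})$ be the noiseless sequence started from $X_k$. Otherwise put $x_{k,n}=\mu^*$. The first bound in (b) follows from Lemma 1.

Let $\Theta=\sup_{n\ge k}|X_n-x_{k,n}|$. Lemma 1 and (7) give $\mathbb P(\Theta>\eta)\prec k^{-1}(\eta\wedge r)^{-2}$, uniformly in $\eta>0$. Since $\Theta\le R+C$, we conclude with (a) that

$$\mathbb E\Theta^2\le\frac1k+\int_{k^{-1/2}}^{\log k}2\eta\,\mathbb P(\Theta>\eta)\,d\eta+\mathbb E[\Theta^2;\Theta>\log k]\prec\frac1k .$$

(c) A truncation at step $n+1$ requires $|D_n|>2r$ or $\gamma_{n+1}|Y_{n+1}|>r$. Use (7) and $\sup_n\mathbb E|Y_n|<\infty$.

(d) Let $0<b<\min(\alpha\lambda,1/2)$ and $\beta_n=n^b\|D_n\|_2$. For an integer $L\ge2$ and $n\ge L$, part (b) with $k=\lfloor n/L\rfloor$ gives

$$\beta_n\le CL^{b-\alpha\lambda}\beta_k+C_b(2L)^b.$$

Choose $L$ so that $CL^{b-\alpha\lambda}\le1/2$. Then $(\beta_n)$ is bounded. □

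Factors $e^{CR^2}$ are harmless in such estimates. Indeed, if $0\le\Theta\le C(1+R)$, splitting on the event $\{e^{CR^2}\le n^\varepsilon\}$ and using (a) gives

$$\|e^{CR^2}\Theta\|_2\le n^\varepsilon\|\Theta\|_2+C_\varepsilon/n. \tag{8}$$

The rate $n^{-\alpha\lambda}$ is familiar for small gains [7]. We need the following form of its sharpness, which is proved in the appendix.

**Lemma 3.** *If $\alpha\lambda<1/2$, then for each $\varepsilon>0$ and all large $n$, $\mathbb E[|D_n|^2\wedge1]\ge c_\varepsilon n^{-2\alpha\lambda-\varepsilon}$.*

## 4 Berry-Esseen Bound and Edgeworth Expansion

We use two classical inequalities. Let $F$ be a distribution function. Let $\Psi$ be a $C^1$ function of bounded variation with limits 0 at $-\infty$ and 1 at $+\infty$. Denote their Fourier-Stieltjes transforms by $\hat F,\hat\Psi$. Esseen's inequality [17, Chapter V] states that, for $K>0$ and an absolute constant $C_0$,

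$$\sup|F-\Psi|\le\int_{-K}^K\frac{|\hat F(\zeta)-\hat\Psi(\zeta)|}{|\zeta|}\,d\zeta+\frac{C_0\sup|\Psi'|}K. \tag{9}$$

For martingale differences $d_j$ and $l\ge2$, Burkholder's inequality [11, Theorem 2.10] and Minkowski's inequality give

$$\Big\|\sum_jd_j\Big\|_l^2\le C_l\sum_j\|d_j\|_l^2. \tag{10}$$

Linearizing a self-normalized sum leads to variables of the form $\Delta-\theta\Delta^2$, as in Jing, Shao and Wang [12]. We therefore set

$$\psi(t,\theta,x)=\mathbb E\exp\big(it(\Delta(x)-\theta\Delta(x)^2)\big).$$

**Lemma 4.** *Let $t\in\mathbb R$, $|\theta|\le1$, $0<\rho\le1$ and $x,x'\in\mathbb B(\rho)$. Uniformly in these variables:*

(a) *$\psi(t,\theta,x)=1-(t^2/2+it\theta)v(x)+(t^2\theta-it^3/6)\kappa(x)+O(t^2(t^2+\theta^2))$, and $\kappa(x)=\kappa+O(\rho)$.*

(b) *$|\psi(t,\theta,x)-\psi(t,\theta,x')|\le C|t|(|t|+|\theta|)(\rho+|t|)\,|x-x'|$.*

(c) *There is $t_0\in(0,1]$ such that $|\psi(t,\theta,x)|\le e^{-t^2/4}$ when $|t|,|\theta|\le t_0$.*

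**Proof.** For real $d$,

$$e^{it(d-\theta d^2)}=e^{itd}-it\theta d^2e^{itd}+O(t^2\theta^2d^4).$$

Expand the first $e^{itd}$ to order 3 and the second to order 1. The total remainder is $O(t^2(t^2+\theta^2)d^4)$, so Proposition 2.1 gives (a). For $|t|\le1$, (a) yields $|\psi|^2\le1-t^2v(x)+Ct^2(|\theta|+t^2)$. Since $v\ge1$, this proves (c).

For (b), put $\omega=t(d-\theta d^2)$ and $f(d)=e^{i\omega}-1-itd+(t^2/2+it\theta)d^2$. Then

$$f'(d)=it(e^{i\omega}-1-itd)-2it\theta d(e^{i\omega}-1),$$

so $|f'(d)|\le Ct^2(|t|+|\theta|)(1+|d|^3)$. Now $\psi=1-(t^2/2+it\theta)v(x)+\mathbb Ef(\Delta(x))$. Apply (3) and Proposition 2.1(c). □

The estimators of [1] are

$$\overline X_N=\frac1N\sum_{n=1}^Ng(X_{n-1},Z_n),\qquad\overline\sigma_N^2=\frac1N\sum_{n=1}^Ng(X_{n-1},Z_n)^2-\overline X_N^2.$$

We study the two statistics

$$T_N=\frac{\sqrt N(\overline X_N-V)}{\overline\sigma_N},\qquad W_N=\frac{\sqrt N(\overline X_N-V)}\sigma,$$

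with $T_N=0$ if $\overline\sigma_N=0$. We speak of the *non-lattice case* when $|\mathbb Ee^{itg(\mu^*,Z)}|<1$ for all $t\ne0$. *Cramér's condition* is the stronger requirement that the upper limit of this modulus, as $|t|\to\infty$, be less than 1.

The next two theorems are the main results.

**Theorem 1.** *Assume (H1) and (H2), with arbitrary $\alpha,\beta>0$.*

(1) *$\sup_y|\mathbb P(T_N\le y)-\Phi(y)|\le CN^{-1/2}$.*

(2) *In the non-lattice case, uniformly in $y\in\mathbb R$,*

$$\mathbb P(T_N\le y)=\Phi(y)+\frac\kappa{6\sqrt N}(2y^2+1)\varphi(y)+o(N^{-1/2}). \tag{11}$$

(3) *Under Cramér's condition, the remainder in (11) is $O(N^{-1/2-\delta})$ for some $\delta>0$.*

*Remark 4.1.* Formula (11) is the expansion of Student's statistic for independent copies of $g(\mu^*,Z)$. The parameters of the algorithm enter only the remainder. If $\kappa\ne0$, (11) shows that the rate in part (1) is exact.

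**Theorem 2.** *Assume (H1) and (H2), and let $d_N=\sup_y|\mathbb P(W_N\le y)-\Phi(y)|$.*

(1) *If $\alpha\lambda>1/4$, then $d_N=O(N^{-1/2})$. In the non-lattice case, uniformly in $y$,*

$$\mathbb P(W_N\le y)=\Phi(y)-\frac\kappa{6\sqrt N}(y^2-1)\varphi(y)+o(N^{-1/2}). \tag{12}$$

(2) *If $\alpha\lambda=1/4$, then $d_N\prec N^{-1/2}$.*

(3) *If $\alpha\lambda<1/4$, then $d_N=N^{-2\alpha\lambda+o(1)}$.*

Both theorems come from one proposition. From now on $N$ is large, $\prec$ refers to powers of $N$, and

$$a=\min(\alpha\lambda/13,\ 1/30),\qquad\rho=N^{-a},\qquad\overline v_N=\frac1N\sum_{n=0}^{N-1}v(X_n)\ge1.$$

**Proposition 4.1.** *Let $\Lambda=\Lambda_N\in[t_0,\rho^{-1/4}]$. Suppose that, for some $c>0$ and all large $N$,*

$$|\psi(t,\theta,x)|\le e^{-c(t^2\wedge1)}\quad\text{for }|t|\le\Lambda,\ |\theta|\le N^{-1/2}\log N,\ x\in\mathbb B(\rho). \tag{13}$$

*Then, uniformly in $y$,*

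$$\mathbb P(T_N\le y)=\Phi(y)+\frac\kappa{6\sqrt N}(2y^2+1)\varphi(y)+\mathcal E_N, \tag{14}$$

$$\mathbb P(W_N\le y)=\mathbb E\,\Phi\big(y/\sqrt{\overline v_N}\big)-\frac\kappa{6\sqrt N}(y^2-1)\varphi(y)+\mathcal E_N. \tag{15}$$

*Here $\mathcal E_N$ denotes a quantity bounded in absolute value by $2C_0/(\Lambda\sqrt N)+O(N^{-1/2-\delta})$, and $\delta\in(0,a/4]$ depends only on $a$ and $p'$.*

**Proof.** Fix $\delta\in(0,a/4]$ with $(1/4-\delta)p'/2>1/2+\delta$. This is possible because $p'>4$. Call a term *negligible* if it is $O(N^{-1/2-\delta})$. Any term $\prec\sqrt{\rho/N}$ or $\prec N^{-2/3}$ is negligible.

*Step 1: localization and prediction of the variance.* Let $n_0=\lceil\rho N\rceil$, so that $n_0\ge N^{5/6}$. For $k=\lceil N^{3/4}\rceil$ and $n\ge n_0$, Lemma 2(b) gives $|x_{k,n}-\mu^*|\le CN^{-\alpha\lambda/12}\le\rho/2$. The same lemma and Chebyshev's inequality bound the probability below by a term $\prec N^{-3/4}\rho^{-2}$. Hence

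$$\mathbb P\Big(\sup_{n\ge n_0}|D_n|>\rho\Big)=O(N^{-2/3}). \tag{16}$$

Let $\Pi$ be the projection on $\mathbb B(\rho)$. Put $\tilde X_n=X_n$ for $n<n_0$ and $\tilde X_n=\Pi X_n$ for $n\ge n_0$. The recursion (5) itself is not modified. Define

$$\Delta_n=\frac{g(\tilde X_{n-1},Z_n)-V}\sigma,\qquad M_n=\sum_{j=1}^n\Delta_j,\qquad Q_n=\sum_{j=1}^n\Delta_j^2.$$

The $\Delta_n$ are martingale differences, and they are bounded in $L^{p'}$ by Proposition 2.1(a) and Lemma 2(a). Outside the event in (16), they are the normalized terms of the actual estimator.

Introduce the $\mathcal F_{n_0}$-measurable quantities

$$z_n=\Pi x_{n_0,n},\qquad B=\sum_{n=n_0}^{N-1}v(z_n),\qquad A=Q_{n_0}+B,\qquad s=A/N.$$

We have $|B/N-1|\le C\rho$, so $s\ge B/N\ge3/4$ and $\|s-1\|_2\le C\rho$. Moreover $\|\tilde X_n-z_n\|_2\prec n_0^{-1/2}$, and $v$ is $C\rho$-Lipschitz on $\mathbb B(\rho)$ by (3). With (10), this gives

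$$\Big\|Q_{n_0}-\sum_{n<n_0}v(X_n)\Big\|_2\le C\sqrt{\rho N},\qquad\Big\|\sum_{n=n_0}^{N-1}v(\tilde X_n)-B\Big\|_2\prec\sqrt{\rho N}. \tag{17}$$

Since $\sum_{n<n_0}v(X_n)\le C\rho Ne^{CR^2}$, the first bound and Lemma 2(a) give $\mathbb P(Q_{n_0}>N/4)=O(1/N)$.

The key estimate is that $s_k=\mathbb E[s\mid\mathcal F_k]$ satisfies

$$\|s-s_k\|_2\prec\rho\,(k+1)^{-1/2}\qquad\text{uniformly in }0\le k\le n_0. \tag{18}$$

For $k=0$ it follows from $\|s-1\|_2\le C\rho$. For $k\ge1$ it suffices to compare $A$ with the $\mathcal F_k$-measurable variable

$$\sum_{n<k}v(X_n)+\sum_{k\le n<n_0}v(x_{k,n})+\sum_{n_0\le n<N}v(\Pi x_{k,n}).$$

The difference has three parts.

- The first term of (17) has norm at most $C\sqrt{\rho N}\le C\rho Nk^{-1/2}$.
- There are at most $n_0$ terms $v(X_n)-v(x_{k,n})$. Each has norm $\prec k^{-1/2}$ by Lemma 2(b), (3) and (8).
- There are at most $N$ terms $v(z_n)-v(\Pi x_{k,n})$. Each has norm at most $C\rho(\|x_{n_0,n}-X_n\|_2+\|X_n-x_{k,n}\|_2)\prec\rho k^{-1/2}$.

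Each part has norm $\prec\rho Nk^{-1/2}$, which proves (18).

*Step 2: linearization.* Until the end of Step 4, $|y|\le\log N$, and all bounds are uniform in $y$. We treat two cases together.

- In case T, the probability of interest is $P(y)=\mathbb P(M_N\le y\sqrt{Q_N})$. We put $\ell(s)=y\sqrt s$ and $\theta=y/(2\sqrt A)$.
- In case W, it is $P(y)=\mathbb P(M_N\le y\sqrt N)$. We put $\ell(s)=y$ and $\theta=0$.

In both cases $\theta$ is $\mathcal F_{n_0}$-measurable and $|\theta|\le N^{-1/2}\log N$. Let

$$S=\sum_{n=n_0+1}^N(\Delta_n-\theta\Delta_n^2)+\theta B=M_N-M_{n_0}-\theta(Q_N-A).$$

In case T,

$$M_N-y\sqrt{Q_N}=M_{n_0}+S-\sqrt N\ell(s)+\theta\big(\sqrt{Q_N}-\sqrt A\big)^2. \tag{19}$$

The difference $Q_N-A$ is the sum of the second term of (17) and of $\sum_{n>n_0}(\Delta_n^2-v(\tilde X_{n-1}))$. By (10), the latter has $L^{p'/2}$ norm $O(\sqrt N)$. Hence

$$\mathbb P\big(|Q_N-A|>N^{3/4-\delta}\big)\prec N^{-(1/4-\delta)p'/2}+\rho N^{-1/2+2\delta}, \tag{20}$$

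which is negligible. Outside this event, the last term of (19) is at most $|\theta|(Q_N-A)^2/A\le N^{-\delta}$ in absolute value. So in both cases, up to a negligible term, $P(y)$ lies between the two numbers

$$\mathbb P\big(S\le\sqrt N\ell(s)-M_{n_0}\pm N^{-\delta}\big).$$

*Step 3: the steps after $n_0$.* Write $\psi_t(x)=\psi(t,\theta,x)$. Let $n_0\le k<N$, and let $u_k,\dots,u_{N-1}$ be $\mathcal F_k$-measurable points of $\mathbb B(\rho)$. For $k\le n\le N$ put

$$J_n=\exp\Big(it\sum_{j=k+1}^n(\Delta_j-\theta\Delta_j^2)\Big)\prod_{j=n}^{N-1}\psi_t(u_j).$$

The modulus of $\mathbb E[J_{n+1}-J_n\mid\mathcal F_n]$ equals $|\psi_t(\tilde X_n)-\psi_t(u_n)|\prod_{j>n}|\psi_t(u_j)|$. By (13), for $|t|\le\Lambda$,

$$\mathbb E\big|\mathbb E[J_N\mid\mathcal F_k]-J_k\big|\le\sum_{n=k}^{N-1}e^{-c(t^2\wedge1)(N-1-n)}\,\mathbb E|\psi_t(\tilde X_n)-\psi_t(u_n)|. \tag{21}$$

Let $\chi(t)=\mathbb E[e^{itS}\mid\mathcal F_{n_0}]$ and $\chi_0(t)=e^{it\theta B}\prod_{n=n_0}^{N-1}\psi_t(z_n)$.

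For $|t|\le\rho$, apply (21) with $k=n_0$ and $u_n=z_n$. Lemma 4(b) gives

$$\int_{|t|\le\rho}\frac{\mathbb E|\chi(t)-\chi_0(t)|}{|t|}\,dt\prec\frac\rho{\sqrt{n_0}}\int_{|t|\le\rho}(|t|+N^{-1/2})\min(N,t^{-2})\,dt\prec\sqrt{\rho/N}.$$

For $\rho<|t|\le\Lambda$, apply (21) with $k=N-L$, where $L=\lceil\rho^{-3}\rceil$, and with $u_n=\tilde X_k$ for all $n$. Then $|J_k|\le e^{-c/\rho}$. The Lipschitz constant of $\psi_t$ is at most $C\Lambda^3\le C/\rho$. By Lemma 2(c), $\mathbb E|\tilde X_n-\tilde X_k|\prec L/N$. Therefore

$$\mathbb E|\chi(t)|\le\mathbb E\big|\mathbb E[J_N\mid\mathcal F_k]\big|\prec e^{-c/\rho}+\rho^{-7}/N\prec N^{-2/3}.$$

The integral of this bound against $dt/|t|$ over $\rho<|t|\le\Lambda$ is negligible.

It remains to expand $\chi_0$. Put $t=\zeta/\sqrt B$. For $|\zeta|\le\log N$, Lemma 4(a) gives

$$\log\psi_t(x)=-(t^2/2+it\theta)v(x)+(t^2\theta-it^3/6)\kappa(x)+O(t^2(t^2+\theta^2)).$$

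Sum over the points $z_n$ and use $B^{-1}\sum_n\kappa(z_n)=\kappa+O(\rho)$. The term $-it\theta B$ cancels the prefactor of $\chi_0$. After exponentiation,

$$\Big|\chi_0(\zeta/\sqrt B)-e^{-\zeta^2/2}\Big(1+\kappa\theta\zeta^2-\frac{i\kappa\zeta^3}{6\sqrt N}\Big)\Big|\prec\zeta^2\rho N^{-1/2}.$$

The subtracted function is the Fourier-Stieltjes transform of

$$\Psi(z)=\Phi(z)+\kappa\varphi(z)\Big(\theta z-\frac{z^2-1}{6\sqrt N}\Big).$$

For $\log N\le|\zeta|\le\rho\sqrt B$, (13) gives $|\chi_0(\zeta/\sqrt B)|\le e^{-c\zeta^2/2}$. This range contributes a negligible amount, as does $\hat\Psi$ on $|\zeta|\ge\log N$. Also $\sup|\Psi'|\le1$ for large $N$. Applying (9) conditionally on $\mathcal F_{n_0}$, with $K=\Lambda\sqrt B$, we obtain

$$\mathbb E\sup_z\big|\mathbb P(S\le z\sqrt B\mid\mathcal F_{n_0})-\Psi(z)\big|=\mathcal E_N.$$

With Step 2, this shows that

$$P(y)=\mathbb E\Psi(z_*)+\mathcal E_N,\qquad z_*=\frac{\sqrt N\ell(s)-M_{n_0}}{\sqrt B}=\frac{\ell(s)-M_{n_0}/\sqrt N}{\sqrt{s-Q_{n_0}/N}}.$$

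We have $\mathbb E|z_*-y|\prec\sqrt\rho$, and in case T also $\mathbb E|\theta\sqrt N-y/2|\prec\rho$. The functions $z\varphi(z)$ and $(z^2-1)\varphi(z)$ are bounded and Lipschitz. Consequently

$$P(y)=\mathbb E\Phi(z_*)+\frac{\kappa\varphi(y)}{6\sqrt N}\,\pi(y)+\mathcal E_N, \tag{22}$$

where $\pi(y)=2y^2+1$ in case T and $\pi(y)=1-y^2$ in case W.

*Step 4: the first $n_0$ steps.* We show that

$$\big|\mathbb E\Phi(z_*)-\mathbb E\Phi(\ell(s)/\sqrt s)\big|\prec\rho N^{-1/2}. \tag{23}$$

We use Lindeberg's method with a solution of the backward heat equation, in the spirit of [3]. The new difficulty is that $s$ depends on the future, and (18) is what deals with it.

Fix a smooth function $\varpi:\mathbb R\to[-1/2,1/2]$ with bounded derivatives and with $\varpi(q)=q$ on $[0,1/4]$. For $w\ge3/4$ define

$$\Gamma(u,q,w)=\Phi\Big(\frac{\ell(w)-u}{\sqrt{w-\varpi(q)}}\Big),\qquad\Gamma_n(w)=\Gamma\Big(\frac{M_n}{\sqrt N},\frac{Q_n}N,w\Big).$$

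Then $\Gamma_0(s)=\Phi(\ell(s)/\sqrt s)$, and $\Gamma_{n_0}(s)=\Phi(z_*)$ except with probability $O(1/N)$.

If $z$ denotes the argument of $\Phi$, each derivative of $z$ is $O(1+|y|+|z|)$, because $w-\varpi(q)\ge1/4$. So the derivatives of $\Gamma$ of order at most 3 are bounded by $C(1+|y|)^3\prec1$. Direct computation gives $\partial_q\Gamma+\frac12\partial_u^2\Gamma=0$ for $0\le q\le1/4$.

Cut $(0,n_0]$ into the $O(\log N)$ blocks $(k,k']$ with $k=0,1,3,7,\dots$ and $k'=\min(2k+1,n_0)$. Put $I_k(w)=\Gamma_{k'}(w)-\Gamma_k(w)$. The bound on the mixed derivatives gives

$$|I_k(s)-I_k(s_k)|\prec|s-s_k|\Big(\frac{|M_{k'}-M_k|}{\sqrt N}+\frac{Q_{k'}-Q_k}N\Big).$$

The last factor has $L^2$ norm $O(\sqrt{(k+1)/N})$. By (18), replacing $s$ by $s_k$ therefore costs $\prec\rho N^{-1/2}$ in expectation for each block, and the same for all blocks together.

For every real $d$,

$$\Gamma(u+d,q+d^2,w)-\Gamma(u,q,w)=d\,\partial_u\Gamma+d^2\big(\partial_q\Gamma+\tfrac12\partial_u^2\Gamma\big)+O\big((1+|y|)^3|d|^3\big).$$

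This is Taylor's formula for $|d|\le1$, and it follows from the bounds on $\Gamma$ and its derivatives for $|d|>1$. Take $d=\Delta_n/\sqrt N$ with $k<n\le k'$. Since $s_k$ is $\mathcal F_{n-1}$-measurable, the first order term has mean zero. Thus

$$\big|\mathbb E[\Gamma_n(s_k)-\Gamma_{n-1}(s_k)]\big|\prec N^{-1}\mathbb E[\Delta_n^2;Q_{n_0}>N/4]+N^{-3/2}\mathbb E|\Delta_n|^3\le CN^{-3/2},$$

by the Cauchy-Schwarz inequality. There are $n_0$ such terms, which proves (23).

*Step 5: conclusion.* In case T, $\ell(s)/\sqrt s=y$, so the random scale $s$ disappears from (23). Outside the event in (16), and if $Q_N>M_N^2/N$, we have $T_N=M_N/\sqrt{Q_N-M_N^2/N}$. Then

$$T_N\le y\iff M_N\le y'\sqrt{Q_N},\qquad y'=y(1+y^2/N)^{-1/2}.$$

The probability that $Q_N=M_N^2/N$ is at most $\mathbb P(Q_N<N/2)+\mathbb P(M_N^2\ge N^2/2)$. It is negligible by (20) and Chebyshev's inequality. Since $|y-y'|\prec1/N$, (22) and (23) give (14) for $|y|\le\log N$.

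In case W, outside the event in (16), $W_N=M_N/\sqrt N$ and $N(s-\overline v_N)$ is the difference of the two terms of (17). The map $w\mapsto\Phi(y/\sqrt w)$ is bounded and Lipschitz on $[3/4,\infty)$, uniformly in $y$. So $s$ can be replaced by $\overline v_N$ in (23) at a negligible cost. This gives (15) for $|y|\le\log N$.

Finally, (16) and Lemma 2(a) give $\mathbb P(\overline v_N>4)=O(N^{-2/3})$. For $|y|\ge\log N$, the main terms of (14) and (15) are therefore negligibly close to 0 or 1. The monotonicity of distribution functions extends both formulas to all $y$. □

**Proof of Theorem 1.** By Lemma 4(c), condition (13) holds with $\Lambda=t_0$. This proves (1).

For $|t|\le\rho^{-1/4}$ and $\theta,x$ as in (13), Lemma 4(b) gives

$$|\psi(t,\theta,x)-\psi(t,0,\mu^*)|\le C\rho^{1/4}+|t\theta|\le C\rho^{1/4}.$$

In the non-lattice case, $|\psi(t,0,\mu^*)|$ is bounded away from 1 on $t_0\le|t|\le\Lambda$ for each fixed $\Lambda$. So (13) holds for each fixed $\Lambda$, and $\limsup\sqrt N\sup_y|\mathcal E_N|\le2C_0/\Lambda$. Letting $\Lambda\to\infty$ proves (2).

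Under Cramér's condition, $|\psi(t,0,\mu^*)|$ is bounded away from 1 on all of $|t|\ge t_0$. We may then take $\Lambda=\rho^{-1/4}$, which proves (3). □

**Proof of Theorem 2.** Use (15) with the same choices of $\Lambda$. For $w\ge1$,

$$\sup_y|\Phi(y/\sqrt w)-\Phi(y)|\le C(w-1),\qquad\Phi(1)-\Phi(1/\sqrt w)\ge c\min(w-1,1).$$

By (3), (8) and Lemma 2(d), $\mathbb E\overline v_N-1\prec N^{-\min(2\alpha\lambda,1)}$. This proves (1), (2) and the upper bound in (3).

If $\alpha\lambda<1/4$, then concavity, (3) and Lemma 3 give

$$\mathbb E\min(\overline v_N-1,1)\ge\frac cN\sum_{n<N}\mathbb E[|D_n|^2\wedge1]\ge c_\varepsilon N^{-2\alpha\lambda-\varepsilon}.$$

For small $\varepsilon$ this dominates $N^{-1/2}$. Formula (15) at $y=1$ then gives the lower bound. □

## 5 Confidence intervals and examples

The correction in (11) is even in $y$, so it cancels for a two-sided interval. For a one-sided interval it can be removed by the classical Cornish-Fisher adjustment [10]. Write $g_n=g(X_{n-1},Z_n)$ and $\hat g_n=g_n\mathbf 1_{\{|g_n|\le N^{1/8}\}}$. Let $\hat\kappa_N$ be the empirical skewness of $\hat g_1,\dots,\hat g_N$, taken to be 0 if they are all equal.

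**Corollary 5.1.** *Assume (H1), (H2) and the non-lattice case. For each $y>0$,*

$$\mathbb P(|T_N|\le y)=2\Phi(y)-1+o(N^{-1/2}),\qquad\mathbb P\Big(T_N\le y-\frac{\hat\kappa_N(2y^2+1)}{6\sqrt N}\Big)=\Phi(y)+o(N^{-1/2}).$$

**Proof.** The first formula follows from (11). For the second, let $j\in\{1,2,3\}$. Since $\mathbb E\hat g_n^{2j}\le CN^{1/4}$, the average of $\hat g_n^j-\mathbb E[\hat g_n^j\mid\mathcal F_{n-1}]$ has variance $O(N^{-3/4})$. Removing the cutoff changes each conditional mean by at most $CN^{-1/8}e^{CR^2}$. Outside the event in (16), Proposition 2.1 shows that the average of $\mathbb E[g_n^j\mid\mathcal F_{n-1}]$ is within $C\rho e^{CR^2}$ of $\mathbb E\,g(\mu^*,Z)^j$.

Hence $\mathbb P(|\hat\kappa_N-\kappa|>\eta)=O(N^{-2/3})$ for each $\eta>0$. Replace $\hat\kappa_N$ by $\kappa\pm\eta$, apply (11), and let $\eta\to0$. □

Cramér's condition holds as soon as $G(z)e^{-\mu^*\cdot z}$ is $C^1$ with nonzero gradient near one point. Indeed, the law of $g(\mu^*,Z)$ then has an absolutely continuous component. This covers the two examples below, in which $m=1$.

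*A quadratic payoff.* For $G(z)=z^2$, the function $H$ is even. So $\mu^*=0$ and $\kappa=2\sqrt2$. The rate $N^{-1/2}$ of Theorem 1 is therefore attained.

*A digital option.* Let $G(z)=\mathbf 1_{\{z>b\}}$ with $b\ge0$. Then $H(x)=e^{x^2}\Phi(-b-x)$, and $\mu^*>0$ because $H'(0)<0$. Since $\log\Phi$ is concave, $(\log H)''\le2$. Hence

$$\lambda\le2H(\mu^*)\le2H(b)\le e^{-b^2}.$$

Take $b=3$ and $\alpha=100$, which is the largest value of $\alpha$ in the tables of [1]. Then $2\alpha\lambda<1/40$. The law of $W_N$ approaches the normal law more slowly than $N^{-1/40}$, while that of $T_N$ is within $O(N^{-1/2})$ of it.

## 6 Concluding remarks

The choice of $\alpha$ is the main practical difficulty reported in [1]. Our results separate its two effects. A small $\alpha$ delays the variance reduction, since $N\operatorname{Var}(\overline X_N)=\sigma^2\mathbb E\overline v_N$. In the non-lattice case, however, it does not change the coverage of the studentized interval at order $N^{-1/2}$.

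The results are asymptotic. The constants and the exponent $\delta$ depend on the payoff and on the algorithm, and we claim no uniformity as $\alpha\to0$. We have not treated gains of order $n^{-b}$ with $1/2<b<1$, which the central limit theorem of [1] also allows.

## References

[1] B. Arouna. Robbins-Monro algorithms and variance reduction. Preprint, CERMICS, 2002.

[2] V. Bentkus and F. Götze. The Berry-Esseen bound for Student's statistic. *Ann. Probab.*, 24:491–503, 1996.

[3] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10:672–688, 1982.

[4] Z. Cai, Y. Qin, and Z. Zhang. Berry-Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.

[5] H.-F. Chen, L. Guo, and A.-J. Gao. Convergence and robustness of the Robbins-Monro algorithm truncated at randomly varying bounds. *Stochastic Process. Appl.*, 27:217–231, 1988.

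[6] B. Delyon and F. Portier. Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989, 2018.

[7] M. Duflo. *Random Iterative Models.* Springer, 1997.

[8] X. Fan and Q.-M. Shao. Berry-Esseen bounds for self-normalized martingales. arXiv:1712.03667, 2017.

[9] P. Hall. Edgeworth expansion for Student's t statistic under minimal moment conditions. *Ann. Probab.*, 15:920–931, 1987.

[10] P. Hall. *The Bootstrap and Edgeworth Expansion.* Springer, 1992.

[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[12] B.-Y. Jing, Q.-M. Shao, and Q. Wang. Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, 31:2167–2215, 2003.

[13] B. Jourdain and J. Lelong. Robust adaptive importance sampling for normal random vectors. *Ann. Appl. Probab.*, 19:1687–1718, 2009.

[14] B. Lapeyre and J. Lelong. A framework for adaptive Monte Carlo procedures. *Monte Carlo Methods Appl.*, 17:77–98, 2011.

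[15] V. Lemaire and G. Pagès. Unconstrained recursive importance sampling. *Ann. Appl. Probab.*, 20:1029–1067, 2010.

[16] P. A. Mykland. Martingale expansions and second order inference. *Ann. Statist.*, 23:707–731, 1995.

[17] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[18] E. K. Ryu and S. P. Boyd. Adaptive importance sampling via stochastic convex programming. arXiv:1412.4845, 2014.

## 7 Appendix

We prove Lemma 3 by showing that the noise received near time $n^\varepsilon$ is still visible at time $n$. Assume $\alpha\lambda<1/2$, fix $\varepsilon\in(0,1)$, and put $k=\lceil n^\varepsilon\rceil$ and $b=\alpha\lambda/2$. All limits are taken as $n\to\infty$.

### 7.1 Linearization

Let $\tau$ be the first $j\ge k$ such that $|D_j|>k^{-b}$ or $\nu_j>\nu_k$. By Lemma 2, $\|\sup_{j\ge k}|D_j|\|_2\prec k^{-\alpha\lambda}$ and $\nu_\infty<\infty$ almost surely. So $\mathbb P(\tau<\infty)\to0$.

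On $\{\tau>k\}$, for large $n$, the sequence $x_j=x_{k,j}$ is the noiseless sequence started from $X_k$, and it stays in $\mathbb B(k^{-b})$. Put $e_j=X_j-x_j$ and $J=\operatorname{Hess}H(\mu^*)$. On $\{\tau>j+1\}$,

$$e_{j+1}=(I_m-\gamma_{j+1}J_j)e_j+\gamma_{j+1}\xi_{j+1},\qquad J_j=\int_0^1\operatorname{Hess}H(x_j+te_j)\,dt.$$

The matrix $J_j$ is $\mathcal F_j$-measurable, and $\|J_j-J\|\le Ck^{-b}$ on $\{\tau>j\}$. Thus $E_j=\mathbb E[|e_j|^2;\tau>j]$ satisfies $E_k=0$ and

$$E_{j+1}\le(1-\gamma_{j+1}\lambda+C\gamma_{j+1}k^{-b})^2E_j+C\gamma_{j+1}^2.$$

Let $\pi_j=\prod_{i=k+1}^j(1-\gamma_i\lambda)$, which is of exact order $(k/j)^{\alpha\lambda}$. Because $2\alpha\lambda<1$, we have $\sum_{i>k}\gamma_i^2/\pi_i^2\le C/k$. Because $k^{-b}\sum_{j\le n}\gamma_j\to0$, it follows that $E_j\le C\pi_j^2/k$ for $k\le j\le n$.

Let $w$ be a unit eigenvector of $J$ for the eigenvalue $\lambda$. Project the recursion on $w$, divide by $\pi_{j+1}$ and sum over $j$. This gives

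$$\frac{\sqrt k}{\pi_n}\,w\cdot D_n=P_n+L_n+o_{\mathbb P}(1), \tag{24}$$

where

$$P_n=\frac{\sqrt k}{\pi_n}\,w\cdot(x_n-\mu^*),\qquad L_n=\sqrt k\sum_{j=k}^{n-1}\frac{\gamma_{j+1}}{\pi_{j+1}}\,w\cdot\xi_{j+1}\,\mathbf 1_{\{\tau>j\}}.$$

Indeed, on $\{\tau>n\}$ the remainder comes only from $J_j-J$, and its $L^1$ norm on that event is at most $Ck^{-b}\log n$.

### 7.2 Non-degeneracy

The variable $P_n$ is $\mathcal F_k$-measurable and $\mathbb E[L_n\mid\mathcal F_k]=0$. By (6) and (10), $L_n$ is bounded in $L^{p'/2}$, so $(L_n^2)$ is uniformly integrable.

The conditional variance of $w\cdot Y_{j+1}$ given $X_j=x$ is lower semicontinuous in $x$, by Fatou's lemma (after the translation (2) in the case of Remark 3.2). It is positive at $\mu^*$, where $w\cdot Y_{j+1}$ is centred and not almost surely zero. It is therefore bounded below near $\mu^*$. Keeping only the terms $k\le j<2k$, we get $\liminf\mathbb EL_n^2>0$.

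Suppose that $P_n+L_n\to0$ in probability along a subsequence. Since $\tanh$ is odd, bounded and Lipschitz, $\tanh P_n+\tanh L_n\to0$ in $L^2$ along it. Then

$$\mathbb E[L_n\tanh L_n]=\mathbb E[L_n(\tanh L_n+\tanh P_n)]\to0.$$

So $L_n\to0$ in probability, and then in $L^2$, which is a contradiction.

By (24), it follows that $\liminf\mathbb E\min(k|D_n|^2/\pi_n^2,1)>0$. Since $\pi_n^2/k\le1$, we conclude that for large $n$,

$$\mathbb E[|D_n|^2\wedge1]\ge c_\varepsilon\,\pi_n^2/k\ge c'_\varepsilon\,n^{-2\alpha\lambda-\varepsilon}.\qquad\square$$
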